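# Certified Edge Unlearning with a Residual Linear in the Batch Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data protection law lets users demand that their records be removed from trained models. For a graph neural network (GNN) with a convex loss, a batch of $k$ edges can be removed by one second-order update. The noise that certifies the removal is proportional to the gradient residual of the update, and existing bounds on this residual grow as $k^2$. We show that existing one-step updates really incur this growth, even on random batches, because of the point at which they expand the loss.

We propose AEU (Anchored Edge Unlearning), which expands at the minimizer of the *expected* post-deletion loss, computed before any request arrives. Under the assumptions of Wu et al. (KDD 2023), on every graph with $n$ nodes, its residual is $\tilde O(\min\{k,n\}/n^2)$ for all but an inverse-polynomial fraction of the batches of each size $k$. The remaining batches keep the quadratic bound. For $K$-layer simple graph convolutions, the factor $K^2k^2$ becomes $Kk$ in expectation over a random batch, and we prove that this order is tight.

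**KEYWORDS:** Graph unlearning, certified removal, unlearning capacity

## 1 INTRODUCTION

Under the "right to be forgotten", a user of a social network may ask the operator to erase a relationship. The edge must then disappear both from the stored graph and from any GNN trained on it. Retraining achieves this, but it is expensive, and a large service receives many requests at once.

Wu et al. [22] address this problem with Certified Edge Unlearning (CEU), which removes a whole batch by one closed-form update. Their main result (Theorem 8 of [22]) concerns a one-layer graph convolutional network (GCN) with regularization rate $\lambda$. It bounds the gradient residual by

$$\frac{\gamma_1\gamma_2^2c_1^2}{\lambda^4 n}\Big(\sum_v n_v\Big)^2,$$

where $c_1,\gamma_1,\gamma_2$ are regularity constants and the neighbor counts $n_v$ sum to at least $2k$.

Known arguments already sharpen this. Applying the batch analysis of Guo et al. [15] to the affected nodes gives order $k^2/(\lambda^2n^2)$. For $K$-layer simple graph convolution (SGC), the single-edge analysis of Chien et al. [5] extends to order $K^2k^2/n^2$ at fixed $\lambda$. We take these stronger bounds as the benchmark. They remain quadratic in $k$, while the experiments in [22, 23] delete thousands of randomly chosen edges at a time.

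**Our contributions.** We keep the model, the assumptions, and the single linear solve. We change the point from which the update starts.

► **Unlearning from an anchor.** AEU precomputes one parameter vector per deletion rate, with its gradient and Hessian. When a request arrives, it evaluates only the affected nodes. For cross-entropy on graphs of bounded degree, $O(\log n)$ stored anchors serve all batch sizes.

► **A linear residual bound.** For a one-layer GCN and a random batch of expected size $k$, the expected residual is at most

$$\frac{4\gamma_1c_1^2\min\{2k,n\}}{\lambda^2n^2}.$$

For SGC it is $O(Kk/n^2)$ at fixed $\lambda$, whatever the degrees. The graph, features, and labels are arbitrary. The bounds come with exponential tails and tolerate correlated requests and adversarial edges.

► **Tightness.** We give a graph on which CEU has residual $\Omega(k^2/n^2)$ for *every* batch, so no new analysis of CEU can yield our bound. We also show that the order $Kk/n^2$ is attained.

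These results address the question of unlearning capacity raised in [22]. With noise of order $1/n$, up to logarithms, the number of random edges that one update can remove rises from $\sqrt n$ to the whole edge set. The gain applies to almost all batches, not to the worst one, and it requires computation and storage at training time. The certificate itself holds for every batch.

## 2 RELATED WORK

**Exact machine unlearning.** SISA [3] and its graph version GraphEraser [4] split the data into shards and retrain the affected ones. Gaur and Sharma [13] obtain exact graph unlearning for models built from ridge regressions. These methods replace the training objective that we study.

**Approximate machine unlearning.** Guo et al. [15] and Sekhari et al. [20] certify a Newton step by perturbing the loss or the output. Graph versions include [5], CEU [22], IDEA [8], and ScaleGUN [23]. All of them start from the trained model. The quadratic order also appears in the recent Newton bounds of Kuang and Xia [16] for independent records. Empirically, D'Angelo et al. [6] find certified edge unlearning computationally viable only for very small requests.

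More accuracy can be bought by processing deletions one at a time [5, 15] or by taking several second-order steps [7, 24]. Both approaches re-evaluate the retained data at each new iterate. We study what one step can do without that work.

**Random deletions.** The closest result we know is due to Rubinstein and Hopkins [19]. For well-behaved logistic regression, they show that a Newton step has error linear in $k$ when random *samples* are removed. Removing samples uniformly only rescales the expected loss, so the optimum has essentially no drift. Removing edges changes the shape of the expected loss, and Theorem 9(a) shows that the linear rate then fails.

Our anchor minimizes the training objective of DropEdge [18], which was introduced as a regularizer. Our proofs use the telescoping and column-sum argument of [5], the entropy method [1, 2], and Erdős's antichain argument [10]. They also need a vector-valued relative of the read-$k$ tail bound of Gavinsky et al. [14], which we derive from [11, 12, 17].

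## 3 PROBLEM FORMULATION

**Problem setup.** Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m$ edges. Let $\ell_v(\theta;E')$ be the loss of node $v$ under parameters $\theta\in\mathbb R^d$ and edge set $E'\subseteq E$. After a batch $S\subseteq E$ is deleted, the objective is

$$\mathcal L_S(\theta)=\frac1n\sum_{v\in V}\ell_v(\theta;E\setminus S)+\frac\lambda2\|\theta\|^2+b^\top\theta. \tag{1}$$

Here $\lambda>0$, and $b$ is any fixed vector, such as the loss perturbation of [15, 22]. Let $\theta_S$ be the minimizer, so that $\theta_\emptyset$ is the original model. The *gradient residual* of $\theta$ is $\|\nabla\mathcal L_S(\theta)\|$. Norms are Euclidean or operator norms.

**Certified guarantee.** We use the definition of [15, 22]. As in [20], the unlearning algorithm may read statistics stored during training. The guarantee concerns the released model.

**Definition 1 (Certified edge unlearning).** *An algorithm $\mathcal A_{\rm UL}$ is $(\epsilon,\delta)$-certified for a learner $\mathcal A_{\rm L}$ if, for every $G$, every $S$, and every measurable set $T$,*

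$$P(\mathcal A_{\rm UL}(G,S)\in T)\le e^\epsilon P(\mathcal A_{\rm L}(V,E\setminus S)\in T)+\delta,$$

*and the same holds with the two probabilities exchanged.*

**Requests.** A *forecast* $\pi$ is the law of a batch that contains each edge $e$ independently with probability $p_e$. It is *uniform* if all $p_e$ equal one rate $p$. The actual batch need not follow the forecast.

**Definition 2 (Closeness).** *A random batch $S$ is $(D,j)$-close to $\pi$ if it can be coupled with a random set $S'$ such that $|S\triangle S'|\le j$ always, and $P(S'=T)\le e^D\pi(T)$ for all $T\subseteq E$.*

Thus $D$ allows for correlation and bias, and $j$ counts edges that an adversary adds or withholds. Any batch of $j$ edges is $(0,j)$-close to the rate $p=0$. A uniformly random $k$-subset is $(\ln(m+1),0)$-close to the rate $k/m$, since $k$ is the mode of the corresponding binomial law.

## 4 METHODOLOGY

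A Newton step roughly squares the gradient at its starting point. For a random batch, $\nabla\mathcal L_S(\theta_\emptyset)$ can have a mean of order $k/n$, but we will show that its fluctuation is only $O(\sqrt k/n)$. The mean does not depend on which batch is drawn.

**Overview of AEU.** Step 1 removes the mean at training time. Step 2 applies a Newton step to the fluctuation.

Below, $c_1$ bounds the node gradients and $\gamma_2$ is their Lipschitz constant (Assumption 5). All minimizers lie in the ball $\mathcal B=\{\theta:\|\lambda\theta+b\|\le c_1\}$.

### 4.1 Step 1: Training the Anchor

Let $\bar{\mathcal L}=\mathbb E_{S\sim\pi}\mathcal L_S$. A *$\zeta$-anchor* is a point $\theta_0\in\mathcal B$ with

$$\|\nabla\bar{\mathcal L}(\theta_0)\|\le\zeta. \tag{2}$$

It is *exact* if $\zeta=0$. For $p=0$, the exact anchor is $\theta_\emptyset$. AEU stores $\theta_0$, $\nabla\mathcal L_\emptyset(\theta_0)$, and $\nabla^2\mathcal L_\emptyset(\theta_0)$. The anchor is used only for unlearning, and the deployed model is still trained on (1).

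### 4.2 Step 2: Unlearning from the Anchor

Let $V_S$ be the set of nodes whose loss can change when $S$ is deleted. Then

$$\nabla\mathcal L_S(\theta_0)=\nabla\mathcal L_\emptyset(\theta_0)+\frac1n\sum_{v\in V_S}\big[\nabla\ell_v(\theta_0;E\setminus S)-\nabla\ell_v(\theta_0;E)\big],$$

and the Hessian is updated in the same way. AEU returns

$$\theta_{\rm UL}=\theta_0-\big[\nabla^2\mathcal L_S(\theta_0)\big]^{-1}\nabla\mathcal L_S(\theta_0). \tag{3}$$

**Time and memory.** An anchor costs about one run of gradient descent.

**Lemma 3.** *Let Assumption 5 hold, and put $\kappa=1+\gamma_2/\lambda$. Suppose $\mathbb E_\pi\|\nabla\mathcal L_S-\nabla\bar{\mathcal L}\|^2\le\tau^2$ on $\mathcal B$, where $\tau>0$. Then $O(\kappa\ln(2+c_1/\tau))$ gradient steps, each on a fresh simulated batch, produce $\theta_0\in\mathcal B$ with $\mathbb E\|\nabla\bar{\mathcal L}(\theta_0)\|^2\le3\tau^2$.*

If the batch size is unknown, $O(\sqrt m)$ anchors always suffice (Corollary 8). For analytic losses and bounded receptive fields, far fewer are needed.

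**Lemma 4.** *Let Assumption 5 hold. Suppose each $\ell_v$ depends on at most $\Delta$ edges, and $\nabla\ell_v$ extends holomorphically to $\{\|\mathrm{Im}\,\theta\|<a\}$ with norm at most $A$. Let $0<\eta<1$. Then the three stored quantities of the exact anchor can be interpolated to error $\eta$, at every uniform rate $p\in[0,1]$, from their values at $C\ln(2/\eta)$ rates. The constant $C$ depends only on $\Delta,a,A,\lambda$.*

Cross-entropy with bounded embeddings satisfies the analytic hypothesis, because softmax has $\ell_1$-norm at most $2$ when all logits have imaginary part at most $\pi/3$ in absolute value. Since the Hessian in (3) is at least $\lambda I$, a small interpolation error $\eta$ changes the update and its residual by $O(\eta)$. Taking $\eta=n^{-3}$ requires $O(\log n)$ anchors. The two lemmas are proved in Appendices A.1 and A.2.

## 5 CERTIFIED UNLEARNING GUARANTEE

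We use the regularity conditions of [22], together with one of two architectures.

**Assumption 5.** *For all $v$ and $E'$, the function $\ell_v(\cdot;E')$ is convex and twice differentiable. Its gradient is bounded by $c_1$ and $\gamma_2$-Lipschitz, and its Hessian is $\gamma_1$-Lipschitz. In addition, one of the following holds.*

- ***Local model.*** *Each $\ell_v$ depends on $E'$ only through $E'\cap E_v$, for a fixed set $E_v$. Each edge lies in at most $r$ of the sets $E_v$.*
- ***SGC.*** *The loss $\ell_v$ depends on $E'$ only through row $z_v$ of $P^KX$. Here $P$ is the row-normalized adjacency matrix of $E'$ with self-loops, and the rows of $X$ have norm at most $1$. For $\theta\in\mathcal B$, the gradient $\nabla_\theta\ell_v$ is $\Lambda$-Lipschitz in $z_v$.*

The one-layer GCN of [22] is local with $r=2$. The SGC model is that of [5]. For logistic loss and $b=0$, one can take $\Lambda=1+1/(4\lambda)$.

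We first record the standard route from a residual to a certificate, using output noise as in [20]. Define the data-dependent bound

$$R(S)=\frac{\gamma_1}{2\lambda^2}\|\nabla\mathcal L_S(\theta_0)\|^2, \tag{4}$$

which is available at no extra cost in Step 2.

**Theorem 6 (Certificate; cf. [15, 20]).** *Under Assumption 5, $\|\nabla\mathcal L_S(\theta_{\rm UL})\|\le R(S)$ for every batch.*

*Now take $b=0$, a budget $\rho>0$, and $\epsilon,\delta\in(0,1)$. Let the learner add $\mathcal N(0,\sigma^2I)$ noise to its minimizer, where*

$$\sigma>\frac{\rho\sqrt{2\ln(1.25/\delta)}}{\lambda\epsilon}.$$

*Let AEU release $\theta_{\rm UL}$ with fresh noise of the same law if $R(S)\le\rho$, and retrain otherwise. Then AEU is $(\epsilon,\delta)$-certified.*

It remains to determine how small $\rho$ can be without causing retraining. The answer involves a bound $L$ on the influence of one edge and a variance parameter $Q$:

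$$
\begin{aligned}
\text{Local model:}\quad & L=2rc_1, && Q=4rc_1^2\,\nu,\\
\text{SGC:}\quad & L=2\Lambda K, && Q=4\Lambda^2K\,p\min\{2m,Kn\}.
\end{aligned} \tag{5}
$$

Here $p=\max_ep_e$, and $\nu=\sum_v\pi(S\cap E_v\ne\emptyset)$ is the expected number of affected nodes. Note that $\nu\le\min\{r\sum_ep_e,\,n\}$.

**Theorem 7 (Main bound).** *Let Assumption 5 hold, and fix a $\zeta$-anchor for $\pi$.*

*(i) If $S\sim\pi$, then*

$$\mathbb E\,R(S)\le\frac{\gamma_1}{2\lambda^2}\Big(\zeta^2+\frac Q{n^2}\Big).$$

*(ii) Let $S$ be $(D,j)$-close to $\pi$, let $\beta\in(0,1)$, and put $t=D+\ln(3/\beta)$. With probability at least $1-\beta$,*

$$R(S)\le\frac{\gamma_1}{2\lambda^2}\Big(\zeta+\frac{4\sqrt{Qt}+2Lt+Lj}{n}\Big)^2.$$

*(iii) With the anchor $\theta_\emptyset$, every batch satisfies $R(S)\le\gamma_1L^2|S|^2/(2\lambda^2n^2)$.*

Part (iii) is the quadratic benchmark, for which we claim no novelty. Parts (i) and (ii) show that the quadratic cost is paid only for departures from the forecast. With the anchor computed by Lemma 3 for $\tau^2=Q/n^2$, part (i) gives $\mathbb E R(S)\le2\gamma_1Q/(\lambda^2n^2)$.

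The result can also be stated as a count of batches, with no model of the requests.

**Corollary 8 (Almost all batches).** *Let Assumption 5 hold. There is a list of at most $2\sqrt m+2$ exact anchors, including $\theta_\emptyset$, with the following property. Let AEU try $\theta_\emptyset$ and one anchor determined by $|S|$, and keep the one with smaller $R(S)$. For $1\le k\le m$, $\beta\in(0,1)$, and $t=8+\ln(3(m+1)/\beta)$, the quantity $R(S)\cdot\lambda^2n^2/\gamma_1$ is bounded as follows, with absolute constants.*

| Model | Every batch of size $k$ | All but a fraction $\beta$ of them |
|---|---|---|
| One-layer GCN | $8c_1^2\min\{k,n\}^2$ | $O(c_1^2\min\{k,n\}\,t)$ |
| SGC | $2\Lambda^2K^2k^2$ | $O(\Lambda^2K\min\{k,Kn\}\,t+\Lambda^2K^2t^2)$ |

For the one-layer GCN with fixed constants, take $\beta=m^{-2}$ and apply a union bound over $k$. With probability at least $1-1/m$, a budget $\rho=O(\log m/n)$ then covers every prefix of a random deletion order, down to the empty graph.

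Theorem 6, Theorem 7, and Corollary 8 are proved in Appendices A.3–A.5.

## 6 TIGHTNESS OF BOUNDS

We test the bounds on explicit instances and report no experiments. Below, $c$ and $C_0$ are positive absolute constants.

**Theorem 9 (Lower bounds).**

*(a) For every $n$ divisible by $16$, there is a one-layer GCN with logistic loss, $\lambda=1$, and $m=n/16$ with the following property. On every batch of $k$ edges, both the CEU update and the Newton step from $\theta_\emptyset$ have residual at least $ck^2/n^2$.*

*(b) For every $K$, there are arbitrarily large SGC instances with logistic loss, $d=1$, $\lambda=1$, and all $\theta_S\in[1/4,1/2]$, with the following property. Let the forecast be uniform, with $p\le1/8$ and $k=pm\ge C_0K$. For every $\theta_0\in[0,1/2]$, update (3) has residual at least $cKk/n^2$ with probability at least $1/2$ over $S\sim\pi$.*

*(c) Let $c_1,\gamma_1,\lambda>0$, let $n$ be even, and let $p\le1/8$ with $k=pn/2\ge C_0$. There is a local model with $r=2$ and $m=n/2$ in which, with probability at least $1/2$ at rate $p$, the step from the exact anchor has residual at least*

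$$c\min\Big\{\frac{\gamma_1c_1^2k}{\lambda^2n^2},\ c_1\Big\}.$$

Part (a) shows that the existing updates can exhaust a budget $\rho$ after $O(n\sqrt\rho)$ deletions, even random ones. Part (b) shows that placing the anchor elsewhere in the range of the optima does not improve the order $Kk/n^2$. Part (c) shows that the dependence of Theorem 7(i) on $c_1$, $\gamma_1$, and $\lambda$ is also sharp for local models. The proof is in Appendix A.6.

## 7 CONCLUSION

For most batches, the quadratic residual of one-step edge unlearning comes from a drift that can be computed in advance. Starting from an anchor removes this drift and leaves a residual that is linear in the batch size and, for SGC, in the depth. At fixed depth, the expected residual stays $O(1/n)$ however many edges are deleted.

Two limitations remain. The analysis requires convexity in the trained parameters. Our degree-independent bound also requires row normalization, and symmetric normalization is covered only through the locality parameter $r$.

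## APPENDIX

## A COMPLETE PROOFS

### A.1 Proof of Lemma 3

Put $M=\lambda+\gamma_2$. Start from $x_0=\theta_\emptyset$ and iterate $x_{i+1}=x_i-\nabla\mathcal L_{S_i}(x_i)/M$ with independent $S_i\sim\pi$. The vector $\lambda x_{i+1}+b$ is a convex combination of $\lambda x_i+b$ and a vector of norm at most $c_1$. Hence all iterates lie in $\mathcal B$.

Let $e_i=\mathbb E\bar{\mathcal L}(x_i)-\min\bar{\mathcal L}$. Smoothness gives

$$e_{i+1}\le e_i-\frac{\mathbb E\|\nabla\bar{\mathcal L}(x_i)\|^2}{2M}+\frac{\tau^2}{2M}. \tag{6}$$

Strong convexity gives $\mathbb E\|\nabla\bar{\mathcal L}(x_i)\|^2\ge2\lambda e_i$. Therefore $e_0\le2c_1^2/\lambda$ and $e_T\le e^{-T/\kappa}e_0+\tau^2/(2\lambda)$. For $T=\lceil2\kappa\ln(1+2c_1/\tau)\rceil$, this is at most $\tau^2/\lambda$.

Sum (6) over the next $\lceil\kappa\rceil$ iterates. Their average expected squared gradient is at most $2Me_T/\kappa+\tau^2\le3\tau^2$. Return one of them uniformly at random. ∎

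### A.2 Proof of Lemma 4

All constants here depend only on $\Delta,a,A,\lambda$. Let $E_v$ be the edges on which $\ell_v$ depends. At rate $p$ we have $\nabla\bar{\mathcal L}(\theta)=\Psi(p,\theta)+\lambda\theta+b$, where

$$\Psi(p,\theta)=\frac1n\sum_v\sum_{T\subseteq E_v}p^{|T|}(1-p)^{|E_v|-|T|}\,\nabla\ell_v(\theta;E\setminus T).$$

For complex $p$ within $1/\Delta$ of $[0,1]$ and $\|\mathrm{Im}\,\theta\|<a$, this function is holomorphic and bounded by $(1+2/\Delta)^\Delta A\le e^2A$. Cauchy's estimates bound its first two derivatives on the domain of half the width.

Fix $p_0\in[0,1]$. Let $\bar\theta_{p_0}$ be its exact anchor and $J\succeq\lambda I$ the Hessian of $\bar{\mathcal L}$ there. Consider

$$\theta\mapsto\theta-J^{-1}\big(\Psi(p,\theta)+\lambda\theta+b\big)$$

for $|p-p_0|<\rho_1$ and $\|\theta-\bar\theta_{p_0}\|\le\rho_2$. Its derivative is $O(\rho_1+\rho_2)$, and it moves $\bar\theta_{p_0}$ by $O(\rho_1)$. For suitable constants $\rho_1,\rho_2>0$, it is therefore a $\frac12$-contraction of that ball.

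The fixed point is a uniform limit of holomorphic iterates, and it equals $\bar\theta_p$ for real $p\in[0,1]$. By the identity theorem, these local extensions agree where they overlap. Thus $\bar\theta_p+b/\lambda$, $\nabla\mathcal L_\emptyset(\bar\theta_p)$, and $\nabla^2\mathcal L_\emptyset(\bar\theta_p)$ extend to bounded holomorphic functions on a fixed neighborhood of $[0,1]$.

If a function is holomorphic and bounded by $B$ in a Bernstein ellipse of parameter $\varrho>1$, its degree-$q$ Chebyshev interpolant has error at most $4B\varrho^{-q}/(\varrho-1)$ [21, Theorem 8.2]. Apply this to every norm-one linear functional of the three quantities. ∎

### A.3 Proof of Theorem 6

Let $s=\theta_{\rm UL}-\theta_0$. By (3),

$$\nabla\mathcal L_S(\theta_{\rm UL})=\int_0^1\big[\nabla^2\mathcal L_S(\theta_0+us)-\nabla^2\mathcal L_S(\theta_0)\big]s\,du.$$

Its norm is at most $\gamma_1\|s\|^2/2\le R(S)$. If $R(S)\le\rho$, strong convexity gives $\|\theta_{\rm UL}-\theta_S\|\le\rho/\lambda$. Two Gaussians with means this close and the stated $\sigma$ satisfy Definition 1 [9, Theorem A.1]. If $R(S)>\rho$, the two output laws coincide. For a random anchor, condition on the anchor and average. ∎

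### A.4 Proof of Theorem 7

Put $g_v(S)=\nabla\ell_v(\theta_0;E\setminus S)$ and $g=\sum_vg_v$. With expectations under $\pi$,

$$\nabla\mathcal L_S(\theta_0)=\nabla\bar{\mathcal L}(\theta_0)+\frac{g(S)-\mathbb Eg}{n}. \tag{7}$$

We prove three facts for every $\theta_0\in\mathcal B$.

- **(F1)** Adding or removing one edge of $S$ changes $g$ by at most $L$.
- **(F2)** $\mathbb E\|g-\mathbb Eg\|^2\le Q$.
- **(F3)** $\pi\big(\|g-\mathbb Eg\|>4\sqrt{Qt}+2Lt\big)\le3e^{-t}$ for $t\ge1$.

Part (i) follows from (7) and (F2), and part (iii) from (F1). For part (ii), the coupled set $S'$ falls in the event of (F3) with probability at most $3e^{D-t}=\beta$. By (F1), $\|g(S)-g(S')\|\le Lj$. Substituting into (7) gives the claim.

#### Local models

One edge changes at most $r$ summands, each by at most $2c_1$. This gives (F1).

Reveal the edges one at a time, with filtration $(\mathcal F_i)$, and define

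$$M_i^v=\mathbb E[g_v\mid\mathcal F_i],\qquad a_i^v=\mathbb E\big[\|M_i^v-M_{i-1}^v\|^2\mid\mathcal F_{i-1}\big],\qquad A_v=\sum_ia_i^v.$$

By independence, $A_v$ depends only on $S\cap E_v$, and $M^v$ moves only when an edge of $E_v$ is revealed. So the martingale $\sum_v(M^v_i-M^v_0)$ has increments of norm at most $L$. By Cauchy–Schwarz, its predictable quadratic variation is at most $r\sum_vA_v$. Moreover,

$$\mathbb EA_v=\mathbb E\|g_v-\mathbb Eg_v\|^2\le\mathbb E\|g_v-g_v(\emptyset)\|^2\le4c_1^2\,\pi(S\cap E_v\neq\emptyset).$$

Summing over $v$ and multiplying by $r$ proves (F2).

Next we bound the moments of $A_v$ by the classical energy argument [12]. For every $l$, the quantity $\mathbb E[\sum_{i\ge l}a_i^v\mid\mathcal F_{l-1}]$ is a conditional variance of $g_v$, so it is at most $c_1^2$. Also,

$$A_v^q\le q!\sum_{i_1\le\dots\le i_q}a^v_{i_1}\cdots a^v_{i_q}.$$

The first $q-1$ factors are $\mathcal F_{i_{q-1}-1}$-measurable. Conditioning and summing out the last index repeatedly gives $\mathbb EA_v^q\le q!\,c_1^{2(q-1)}\mathbb EA_v$. Hence

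$$\mathbb E\exp\big(A_v/(2c_1^2)\big)\le1+\mathbb EA_v/c_1^2\le\exp(\mathbb EA_v/c_1^2).$$

Finner's inequality [11] states that $\mathbb E\prod_vY_v\le\prod_v(\mathbb EY_v^r)^{1/r}$ for nonnegative functions $Y_v$ of independent variables, provided each variable enters at most $r$ of them. It gives

$$\mathbb E\exp\Big(\frac{\sum_vA_v}{2rc_1^2}\Big)\le e^{4\nu/r}.$$

By Markov's inequality, except with probability $e^{-t}$, the predictable variation is at most

$$w=rc_1^2(8\nu+2rt)=2Q+L^2t/2.$$

We now use the Bernstein form of [17, Theorem 3.4]. Let a Hilbert-space martingale start at zero, with increments at most $L$ and predictable variation at most $w$. Then its norm exceeds $x$ with probability at most $2\exp(-x^2/(2w+2Lx/3))$.

Stop our martingale just before its predictable variation exceeds $w$, and take

$$x=\sqrt{2wt}+\tfrac23Lt\le2\sqrt{Qt}+\tfrac53Lt.$$

The total failure probability is at most $3e^{-t}$, which proves (F3).

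#### SGC

A single edge can have influence of order $K$. The next lemma shows that the *mean square* influence is also only of order $K$.

**Lemma 10.** *Fix $E'\subseteq E$. Let $P$ and $P_e$ be the propagation matrices of $E'$ and $E'\setminus\{e\}$, and put $I_e=\sum_w\|(P^KX-P_e^KX)_w\|$. Then*

$$I_e\le2K,\qquad\sum_{e\in E'}I_e^2\le\min\{8Km,\ 4K^2n\}.$$

*Proof.* Discard the isolated nodes of $E'$, which play no role. Let $N[u]$ be the closed neighborhood of $u$, and let $d_u=|N[u]|\ge2$. Then $\sum_ud_u\le4m$ and $\sum_u1/d_u\le n/2$. By reversibility,

$$\sum_wP^s(w,u)=d_u\,\omega_s(u),\qquad\omega_s(u):=\sum_w\frac{P^s(u,w)}{d_w}\le\frac12.$$

Let $e=\{u,v\}$. The same identity for $P_e$, whose degrees are at least $1$, gives $\sum_wP_e^s(w,u)\le d_u-1$. The matrix $P-P_e$ vanishes outside rows $u$ and $v$, and for every matrix $Y$,

$$((P-P_e)Y)_u=\frac{Y_v-(PY)_u}{d_u-1}=\frac{Y_v-(P_eY)_u}{d_u}. \tag{8}$$

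*First bound.* Put $H^s=P^sX$, and write

$$P^K-P_e^K=\sum_{s=1}^KP_e^{K-s}(P-P_e)P^{s-1}.$$

The first form of (8) gives

$$I_e\le\sum_{s=1}^K\big(\|H_v^{s-1}-H_u^s\|+\|H_u^{s-1}-H_v^s\|\big).$$

Let $\mathcal E_s=\sum_ud_u\|H_u^s\|^2$. Since $H^s_u$ is the average of $H^{s-1}$ over $N[u]$,

$$\sum_u\sum_{v\in N[u]}\|H_v^{s-1}-H_u^s\|^2=\mathcal E_{s-1}-\mathcal E_s.$$

Cauchy–Schwarz and telescoping give $\sum_eI_e^2\le2K\mathcal E_0\le8Km$.

*Second bound.* Write instead

$$P^K-P_e^K=\sum_{s=0}^{K-1}P^s(P-P_e)P_e^{K-1-s}.$$

All propagated rows have norm at most $1$, so the second form of (8) gives

$$I_e\le2\sum_{s=0}^{K-1}\big(\omega_s(u)+\omega_s(v)\big)\le2K.$$

Jensen's inequality and the identity $\sum_ud_uP^s(u,w)=d_w$ give $\sum_ud_u\omega_s(u)^2\le\sum_w1/d_w\le n/2$. Hence

$$\sum_eI_e^2\le8K\sum_{s=0}^{K-1}\sum_ud_u\omega_s(u)^2\le4K^2n.\qquad∎$$

For $e\notin S$, put $\Delta_e(S)=\|g(S\cup\{e\})-g(S)\|$. Applying Lemma 10 to $E'=E\setminus S$ shows that, for every $S$,

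$$\Delta_e(S)\le L,\qquad\sum_{e\notin S}p_e\Delta_e(S)^2\le Q. \tag{9}$$

This proves (F1). The Efron–Stein inequality [2, Theorem 3.1], applied to each coordinate, proves (F2):

$$\mathbb E\|g-\mathbb Eg\|^2\le\sum_ep_e(1-p_e)\,\mathbb E\Delta_e(S\setminus\{e\})^2=\mathbb E\sum_{e\notin S}p_e\Delta_e(S)^2\le Q.$$

For (F3) we may assume $Q>0$. Let $f=\|g-\mathbb Eg\|$ and $0<u\le1/L$. Write $\mathrm{Ent}(Y)=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY$.

Condition on all edges but $e$, and let $f_0,f_1$ be the values of $f$ for $e\notin S$ and $e\in S$. Jensen's inequality bounds the conditional entropy by the conditional covariance of $uf$ and $e^{uf}$:

$$\mathrm{Ent}_e(e^{uf})\le p_e(1-p_e)\,u(f_1-f_0)(e^{uf_1}-e^{uf_0})\le2u^2p_e(1-p_e)\,\Delta_e(S\setminus\{e\})^2e^{uf_0}.$$

The last step uses $|e^x-1|\le2|x|$ for $|x|\le1$. Subadditivity of entropy [2, Theorem 4.10] and (9) now give

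$$\mathrm{Ent}(e^{uf})\le\sum_e\mathbb E\,\mathrm{Ent}_e(e^{uf})\le2u^2\,\mathbb E\Big[e^{uf}\sum_{e\notin S}p_e\Delta_e(S)^2\Big]\le2u^2Q\,\mathbb Ee^{uf}.$$

For $\phi(u)=\ln\mathbb Ee^{u(f-\mathbb Ef)}$, this says $(\phi(u)/u)'\le2Q$. Thus $\phi(u)\le2Qu^2$, and $f\le\mathbb Ef+2Qu+t/u$ except with probability $e^{-t}$.

Take $u=\min\{\sqrt{t/(2Q)},1/L\}$ and use $\mathbb Ef\le\sqrt Q$. We obtain

$$f\le\sqrt Q+2\sqrt{2Qt}+Lt\le4\sqrt{Qt}+Lt,$$

which proves (F3). ∎

### A.5 Proof of Corollary 8

Use the rates with $pm\in\{i^2,\ m-i^2\}$ for integers $0\le i\le\sqrt m$.

For $1\le k\le m/2$, take $i=\lfloor\sqrt k\rfloor$ and $pm=i^2$, so that $0\le k-pm\le2i$. Let $\mathrm{kl}$ denote binary relative entropy. Comparing with the binomial law of rate $k/m$ gives

$$P(\mathrm{Bin}(m,p)=k)\ge\frac{e^{-m\,\mathrm{kl}(k/m\,\|\,p)}}{m+1},\qquad m\,\mathrm{kl}(k/m\,\|\,p)\le\frac{(k-pm)^2}{mp(1-p)}\le8.$$

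For $m/2<k<m$, apply this argument to $m-k$ and $1-p$. For $k=m$, take $p=1$. In all cases $pm\le2k$, and a uniform $k$-subset is $(8+\ln(m+1),0)$-close to the chosen forecast.

The bounds for every batch follow from Theorem 7(iii) and $\|g(S)-g(\emptyset)\|\le2c_1n$. The other bounds follow from Theorem 7(ii). For the one-layer GCN, the term $t^2$ is absorbed if $t\le\min\{k,n\}$. Otherwise the bound for every batch already implies the claim. ∎

### A.6 Proof of Theorem 9

The value of $c$ may decrease from line to line. We use the standard fact that every atom of $\mathrm{Bin}(N,p)$ is $O(1/\sqrt{Np})$ for $p\le1/8$.

**Common setup for (a) and (b).** Take $d=1$, $\lambda=1$, $b=0$, and $\ell(x)=\ln(1+e^{-x})$. Each node has a feature $\pm1$ equal to its label $y_v$. Its loss is $\ell(\theta\mu_v)$, where $\mu_v=y_vz_v\in[-1,1]$ is its margin. Exactly $7n/8$ nodes of $G$ are isolated and have margin $1$. Then

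$$\mathcal L_S'(\theta)=\theta-\psi_S(\theta),\qquad\psi_S(\theta)=\frac1n\sum_v\frac{\mu_v}{1+e^{\theta\mu_v}},\qquad1\le\mathcal L_S''\le\frac54.$$

On $[0,1/2]$ we have $\frac12\ge\psi_S\ge\frac78(0.377)-\frac18(0.623)>\frac14$. Hence $\theta_S\in[1/4,1/2]$. We need two observations.

*(O1) If no margin decreases and their sum increases by $M$, the minimizer increases by at least $M/(5n)$.*

On $[0,1/2]$, the derivative of $\mu/(1+e^{\theta\mu})$ in $\mu$ is at least $0.377-\frac18>\frac14$. So the new gradient at the old minimizer is at most $-M/(4n)$. The claim follows from $\mathcal L_S''\le5/4$.

*(O2) For $\theta_0\in[0,1/2]$, update (3) has residual at least $c(\theta_S-\theta_0)^2$.*

The point $\theta_{\rm UL}$ is a convex combination of $\theta_0$ and $\psi_S(\theta_0)$, with weight at least $4/5$ on the latter. Thus $\theta_{\rm UL}\in[1/5,1/2]$. With $s=\theta_{\rm UL}-\theta_0$,

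$$\mathcal L_S'(\theta_{\rm UL})=s^2\int_0^1(1-u)\,\mathcal L_S'''(\theta_0+us)\,du.$$

Every term $\mu_v^3\ell'''(\theta\mu_v)$ is nonpositive for $\theta\ge0$. For $u\ge1/2$, the argument lies in $[1/10,1/2]$, where the isolated nodes give $\mathcal L_S'''\le-c$. Finally, $|s|\ge\frac45|\theta_S-\theta_0|$.

**Part (a).** Match the remaining nodes in pairs with opposite features. Under sum or mean aggregation, their margins are $0$, and they become $1$ when the edge is deleted. By (O1), $\theta_S-\theta_\emptyset\ge2k/(5n)$. Observation (O2) then proves the claim for the Newton step.

CEU uses the Hessian of the original graph. With $\alpha=2k/n$, we have $\mathcal L_S=\mathcal L_\emptyset+\alpha\ell+\text{const}$. So its step is

$$s=-\frac{\alpha\,\ell'(\theta_\emptyset)}{\mathcal L_\emptyset''(\theta_\emptyset)}\in[0.3\alpha,\ 0.5\alpha].$$

Since $\ell''(\theta_\emptyset)\ge0.23$ and $|\mathcal L_S'''|\le0.1$, Taylor's theorem gives

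$$\mathcal L_S'(\theta_\emptyset+s)\ge0.23\,\alpha s-0.05\,s^2\ge0.06\,\alpha^2.$$

**Part (b).** Take $N$ disjoint gadgets. Each consists of two stars with $8K$ leaves each, whose centers are joined by a *bridge*. One star has features $+1$ and the other $-1$. Since $m=N(16K+1)$, we have $Np\ge k/(17K)\ge C_0/17$.

Call a gadget *good* if at most $6K$ of its leaf edges are deleted. By Markov's inequality this has probability at least $2/3$. For large $C_0$, at least $N/2$ gadgets are good with probability at least $0.9$. Condition on such an outcome of the leaf edges, and on the bridges of the other gadgets.

Consider a good gadget with its bridge present. Each center has between $2K+2$ and $8K+2$ neighbors, counting itself. We have $\mu_v=1-2q_v$, where $q_v$ is the probability that the $K$-step walk from $v$ ends in the opposite star. We claim that $\sum_vq_v\ge K/54$.

For $K=1$, the two centers already contribute at least $1/5$. For $K\ge2$, start at a leaf that is still attached. A step reaches a center with probability exactly $1/2$ from a leaf, and at most $1/2$ from a center. So at every positive time the walk is at a center with probability in $[1/4,1/2]$. The number $Y$ of bridge crossings therefore satisfies

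$$\mathbb EY\ge\frac{K-1}{4(8K+2)}\ge\frac1{72}.$$

After the first crossing, the expected number of further crossings is at most $K/(2K+2)<1/2$. Hence

$$q_v\ge P(Y=1)\ge\tfrac12P(Y\ge1)\ge\tfrac13\mathbb EY\ge\tfrac1{216}.$$

At least $4K$ leaves are attached, which proves the claim.

Deleting the bridge raises all margins in the gadget to $1$. By (O1), it raises $\theta_S$ by at least $\iota=K/(135n)$, whatever the state of the other bridges. Consequently, the sets of deleted good bridges that put $\theta_S$ in a given half-open interval of length $\iota$ form an antichain $\mathcal T$.

Let $N'\ge N/2$ be the number of good gadgets. The Lubell–Yamamoto–Meshalkin inequality states that $\sum_{T\in\mathcal T}\binom{N'}{|T|}^{-1}\le1$. So the probability of $\mathcal T$ is at most the largest atom of $\mathrm{Bin}(N',p)$, which is $O(1/\sqrt{Np})$.

Cover a neighborhood of $\theta_0$ by a small constant times $\sqrt{Np}$ such intervals. With conditional probability at least $0.8$,

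$$|\theta_S-\theta_0|\ge c\,\iota\sqrt{Np}\ge\frac{c\sqrt{Kk}}{n}.$$

Observation (O2) completes this part.

**Part (c).** Take a perfect matching, with $d=1$ and $b=0$. Put $a=\sqrt{c_1/(2\gamma_1)}$, and let $h$ be an even function with

$$h''(\theta)=\gamma_1\max\{0,\ a-\big||\theta|-a\big|\}.$$

Then $\min\{\gamma_1\theta^2/2,\ c_1/4\}\le|h'(\theta)|\le c_1/2$. Define

$$\ell_v(\theta;E')=h(\theta)+\frac{c_1}2\big(\mathbf 1[v\text{ is isolated in }E']-p\big)\theta.$$

Assumption 5 holds with $\gamma_2=\gamma_1a$, and

$$\mathcal L_S'(\theta)=h'(\theta)+\lambda\theta+\frac{c_1(|S|-k)}{n}.$$

The exact anchor is $0$, where $h''$ vanishes. The step is therefore $s=-c_1(|S|-k)/(\lambda n)$, and the residual equals $|h'(s)|$. By the bound on binomial atoms, $\big||S|-k\big|\ge c\sqrt k$ with probability at least $1/2$. The lower bound on $|h'|$ gives the claim. ∎
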